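# The Fairness Frontier of Group-Blind Disclosure in Bayesian Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fair a strategic learning system can be made by choosing what to publish about its scoring rule. Two groups of Bayesian agents differ in their costs of changing $d$ features and in what they already know about the rule. The learner must send both groups the same message. Earlier work tunes the variance of a Gaussian signal; we allow *every* possible message.

Gaussian signals are optimal exactly when the low-cost group is at least as well informed in every direction. Otherwise, knowledge held only by the high-cost group acts as a *budget* $\kappa$ for informing that group alone. When the features split into independent blocks according to which group knows them better, we determine the resulting fairness frontier. A log-determinant program bounds every policy in every dimension, and a lattice-based message attains the bound asymptotically once $\kappa\gg\sqrt d$, a scale that cannot be lowered. Parity can then be nearly free for the high-cost group, even when parity through noise destroys almost all of its utility. We also characterize the frontier for finite non-Gaussian priors and additive nonlinear rules.

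## 1 Introduction

Applicants for loans, jobs and university places prepare for the rule that will score them. *Strategic learning* studies these responses (Hardt et al., 2016), and one of its lessons is that unequal costs of preparation produce unequal outcomes (Hu et al., 2019; Milli et al., 2019). Applicants also seldom know the rule, and different communities know different parts of it (Bechavod et al., 2022).

An institution may be unable to change anyone's costs, but it controls what it publishes. Avasarala, Wang and Ziani (2025) propose using this control to reduce disparities. Their learner releases the rule plus isotropic Gaussian noise, and they describe how the gap between two groups moves with the noise level. Noise degrades everyone's information, however, so the disadvantaged group pays for the parity it receives.

Is that payment necessary? Among all ways of telling both groups the same thing, which serves the disadvantaged group best at a given level of disparity? The answer depends on what that group knows and the other does not. A message can narrow the rule down to a list of candidates, from which one group can pick the right one while the other cannot. We determine how far this can be pushed.

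**Summary of Contributions.**

- In Section 4, we allow **arbitrary costs and Gaussian knowledge**. Noise is optimal if and only if the groups' knowledge is nested in favor of the advantaged group. We also find the threshold at which one message can tell one group almost everything and the other almost nothing useful.
- In Section 5, we prove our main result, the **fairness frontier over all policies** for knowledge that splits into two blocks. Its converse rests on a new extremal inequality for estimation errors.
- In Section 6, we obtain the frontier for **non-Gaussian priors and nonlinear rules** with independent components.

**Related work.** Jagadeesan et al. (2021) study noisy perceptions of a classifier, and Cohen et al. (2024) study information release to Bayesian agents. We take the costs and fairness metrics from Avasarala et al. (2025), and group-specific knowledge from Bechavod et al. (2022). Our problem is an instance of Bayesian persuasion (Kamenica and Gentzkow, 2011). Without private knowledge, Gaussian signals are optimal for Gaussian priors and quadratic payoffs (Tamura, 2018). Babichenko et al. (2021) use keys sent over separate channels in persuasion; our learner has a single public channel.

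The closest technical work is in information theory, where correlated observations have long served as keys (Maurer, 1993). Song, Cuff and Poor (2014) seek a public message that gives one receiver low distortion and another high distortion. Our Theorem 4.2 is a finite-dimensional version of their two-layer scheme, using lattice hashing as in Ling et al. (2013). They leave the optimality of their scheme open, apart from cases where the intended receiver is better informed throughout. Our main contribution is a matching converse when each receiver is better informed about a different block, with no limit on message length. The earlier converses we know of differ in two ways:

- *(i) The objective.* Villard and Piantanida (2010) and Ekrem and Ulukus (2013) measure the second receiver's conditional entropy, which does not determine its utility.
- *(ii) The key.* Schieler and Cuff (2014) obtain a budget constraint of the same form as ours. Their sender shares a secret key with the intended receiver, whereas ours observes nothing that agents privately know.

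## 2 Model and preliminaries

A learner gives features $x\in\mathbb R^d$, $d\ge2$, the score $\theta^\top x$. The rule is drawn from a common prior $\mathcal N(\theta_0,\Sigma)$ with $\Sigma\succ0$. An agent in group $g\in\{1,2\}$ privately observes
$$Y_g=J_g^{1/2}\theta+Z_g,$$
where $Z_g$ is an independent standard Gaussian vector. The *precision* $J_g\succeq0$ describes the group's knowledge.

The equal-prior setting of Avasarala et al. corresponds to $J_1=J_2=0$. Their unequal priors are centered at projections $\Pi_g\theta$. We express such knowledge by $J_g=\tau\Pi_g$, so that updating on an arbitrary message is coherent.

**Principal-Agent interaction.** The learner commits to a *policy*, which is any Markov kernel from $\theta$ to a message $S$ in a standard Borel space. Everyone knows the policy and sees $S$. Each agent then chooses a change $\Delta x_g$ to maximize
$$\mathbb E[\theta\mid S,Y_g]^\top\Delta x_g-\tfrac12\Delta x_g^\top A_g\Delta x_g,\qquad A_g\succ0 .$$
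A policy is *Gaussian* if $(\theta,S)$ is jointly Gaussian. A *noise policy* is a public lottery over Gaussian policies.

**Fairness metrics.** Let $u_g$ be group $g$'s expected score gain minus its expected cost. The *utility disparity* is $\mathcal F=u_1-u_2$, and *Neutrality* means $\mathcal F=0$. Unlike Avasarala et al., we average over the rule as well. Remark 4.3 returns to individual rules.

**Definition 2.1.** A pair $(v_1,v_2)$ *matches* a policy if $v_1\le u_1$ and $v_2\ge u_2$.

A matching pair is at least as good for group 2 and gives group 1 no larger a lead.

**Cost disparities.** We think of group 1 as advantaged, meaning $A_1\preceq A_2$. Only Corollaries 5.4 and 5.5 need this.

**Notation.** Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mathcal E(X\mid T)=\mathbb E[\operatorname{Cov}(X\mid T)]$. For $B,J\succeq0$, let
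$$B[J]=B^{1/2}(\mathbf I+B^{1/2}JB^{1/2})^{-1}B^{1/2},\qquad \ell(B,J)=\tfrac12\log\det(\mathbf I+BJ).$$
These are the posterior covariance and the information gained when a Gaussian vector of covariance $B$ is observed with precision $J$. For invertible $B$ we have $B[J]=(B^{-1}+J)^{-1}$. It follows, by continuity, that $B\mapsto B[J]$ is an order isomorphism from $\{0\preceq B\preceq\Sigma\}$ onto $\{0\preceq K\preceq\Sigma[J]\}$, and that
$$B[J][J']=B[J+J'],\qquad \ell(B,J+J')=\ell(B,J)+\ell(B[J],J').\tag{1}$$

## 3 Preliminaries: Agent Best Responses

Let $\mu_g=\mathbb E[\theta\mid S,Y_g]$ and $E_g=\mathcal E(\theta\mid S,Y_g)$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Under any policy, $\Delta x_g=A_g^{-1}\mu_g$ and*
$$u_g=\tfrac12\mathbb E[\mu_g^\top A_g^{-1}\mu_g]=\bar u_g-\tfrac12\operatorname{Tr}(A_g^{-1}E_g),\qquad \bar u_g:=\tfrac12\mathbb E[\theta^\top A_g^{-1}\theta].$$
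*The expected score gain is $2u_g$.*

The score disparity is therefore $2\mathcal F$, and our results cover both metrics.

Full disclosure gives utility $\bar u_g$. Silence leaves error $C_g:=\Sigma[J_g]$ and gives $\underline u_g:=\bar u_g-G_g$, where $G_g:=\frac12\operatorname{Tr}(A_g^{-1}C_g)$. A Gaussian policy is described by $B=\operatorname{Cov}(\theta\mid S)$, which can be any matrix with $0\preceq B\preceq\Sigma$. It gives
$$u_g(B):=\bar u_g-\tfrac12\operatorname{Tr}(A_g^{-1}B[J_g]).$$

## 4 Fairness under Arbitrary Disclosure

This section places no further restriction on the matrices. Proofs are in Appendix B.

### 4.1 When is noise optimal?

**Theorem 4.1.** *For any cost matrices, every policy is matched by the utilities of some noise policy if and only if $J_1\succeq J_2$.*

If the disadvantaged group is better informed in even one direction, noise is suboptimal. In that case the proof gives policies near full disclosure for which the ratio of group 1's loss to group 2's loss is arbitrarily large.

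### 4.2 One message with two readings

A *target* is a pair $0\preceq B_2\preceq B_1\preceq\Sigma$. It describes two Gaussian policies that the learner would like to apply separately to the two groups. Its *margin* is
$$M=r_2-r_1,\qquad r_g=\ell(B_1,J_g)-\ell(B_2,J_g).$$
Here $r_g$ measures how much group $g$ already knows about the extra detail intended for group 2.

**The lattice policy.** Write $\theta=U+(B_1-B_2)^{1/2}V+R$, with independent
$$U\sim\mathcal N(\theta_0,\Sigma-B_1),\qquad V\sim\mathcal N(0,\mathbf I),\qquad R\sim\mathcal N(0,B_2).$$
The learner samples $(U,V)$ from its conditional law given $\theta$. It independently draws a lattice $\Lambda\subset\mathbb R^d$ from the $SL_d(\mathbb R)$-invariant distribution on lattices of covolume
$$\nu=(2\pi e)^{d/2}e^{-(r_1+r_2)/2}.$$
It publishes $U$ and the coset $V+\Lambda$. Informally, it releases a noisy rule together with the low-order digits of a correction.

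**Theorem 4.2.** *If $t>0$ and $M\ge2\sqrt{dt}+4t$, the lattice policy satisfies*
$$|u_g-u_g(B_g)|\le7e^{-t/2}G_g\qquad(g=1,2).$$

**Remark 4.3.** The guarantee extends to typical individual rules. An agent's realized utility is $\frac12\|A_g^{-1/2}\theta\|^2-\frac12\|A_g^{-1/2}(\theta-\mu_g)\|^2$. Suppose $\|\Sigma\|$, $\|A_g^{-1}\|$ and $\|\theta_0\|^2/d$ stay bounded as $d,t\to\infty$. The proof shows that $A_g^{-1/2}\mu_g$ is within $o(\sqrt d)$ in $L^2$ of its value under the Gaussian policy $B_g$. Under that policy both terms have variance $O(d)$. The realized utility is thus $u_g(B_g)+o(d)$ with probability tending to one.

### 4.3 Informing only the disadvantaged group

Let $L_g=\ell(\Sigma,J_g)=I(\theta;Y_g)$ be the total knowledge of group $g$.

**Theorem 4.4.**

1. *If $t>0$ and $L_2-L_1\ge2\sqrt{dt}+4t$, some policy has $u_1\le\underline u_1+7e^{-t/2}G_1$ and $u_2\ge\bar u_2-7e^{-t/2}G_2$.*
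2. *Every policy satisfies*
$$L_1-L_2\le\|A_1\|\,\|J_1+J_1\Sigma J_1\|\,(u_1-\underline u_1)+\|A_2\|\,\|J_1\|\,(\bar u_2-u_2).$$

For matrices of bounded norm, approaching $(\underline u_1,\bar u_2)$ within $o(d)$ therefore requires $L_2\ge L_1-o(d)$, so the threshold is $L_1=L_2$. When $\Sigma=\gamma^2\mathbf I$ and $J_g=\tau\Pi_g$, it compares only the *dimensions* of the two known subspaces. Their overlap plays no role.

## 5 The Fairness Frontier under Unequal Knowledge

When group 1 knows more in total, there is a real trade-off. We determine it under the following assumption. Proofs are in Appendix C.

**Assumption 5.1.** There is an orthogonal decomposition of $\mathbb R^d$ into blocks $a$ and $b$, possibly empty, in which $\Sigma,J_1,J_2,A_1,A_2$ are block diagonal, $J_1^a\succeq J_2^a$, and $J_2^b\succeq J_1^b$.

This holds whenever the five matrices commute, for example when they are diagonal. Within a block, nothing needs to commute. Put
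$$D=J_1^a-J_2^a,\qquad \kappa=\ell(\Sigma^b,J_2^b)-\ell(\Sigma^b,J_1^b).$$
We call $\kappa$ the *exclusive knowledge* of group 2. Let $\mathcal R$ be the set of pairs
$$v_1=\bar u_1-\tfrac12\operatorname{Tr}\big(A_1^{-1}(K_1[D]\oplus C_1^b)\big),\qquad v_2=\bar u_2-\tfrac12\operatorname{Tr}\big(A_2^{-1}(K_2\oplus0)\big),$$
where $K_1,K_2$ range over the matrices on block $a$ satisfying
$$0\preceq K_2\preceq K_1\preceq C_2^a,\qquad \frac12\log\frac{\det(\mathbf I+K_1D)}{\det(\mathbf I+K_2D)}\le\kappa.\tag{2}$$

**Theorem 5.2 (Main theorem).** *Under Assumption 5.1:*

1. *Every policy is matched by a pair in $\mathcal R$.*
2. *If $\kappa,t>0$ and $(v_1,v_2)\in\mathcal R$, some lattice policy has $|u_g-v_g|\le\eta G_g$ for both groups, where*
$$\eta=\frac{2\sqrt{dt}+4t}{\kappa}+7e^{-t/2}.$$

With $t=2\log(\kappa/\sqrt d)$, we get $\eta\to0$ whenever $\kappa/\sqrt d\to\infty$. If $\kappa$ is proportional to $d$, then $\eta=O(\sqrt{\log d/d})$.

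At the optimum, group 2 learns all of block $b$, and group 1 learns nothing useful about it. On block $a$, the learner spends the budget $\kappa$ to give group 2 a sharper signal than group 1. Knowledge of one set of features can thus offset a disadvantage on entirely different features.

Part 1 must handle messages that produce highly non-Gaussian beliefs, as the lattice policy itself does. It rests on the following inequality.

**Lemma 5.3.** *Let $X$ be a square-integrable random vector, jointly distributed with arbitrary $T$ and $W$. Let $D\succeq0$ and $Y=D^{1/2}X+Z$, with $Z$ standard Gaussian and independent of $(X,T,W)$. There are matrices $0\preceq K_2\preceq K_1\preceq\mathcal E(X\mid T)$ such that*
$$K_1[D]\succeq\mathcal E(X\mid T,Y),\qquad K_2\preceq\mathcal E(X\mid T,W),\qquad \ell(K_1,D)-\ell(K_2,D)\le I(W;Y\mid T).$$

**What does Neutrality cost?** For $\varepsilon\ge0$, let
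$$\Gamma(\varepsilon)=\max\{v_2:(v_1,v_2)\in\mathcal R,\ v_1-v_2\le\varepsilon\}.$$

**Corollary 5.4.** *Suppose also that $A_1\preceq A_2$. If this program is infeasible, no policy has $|\mathcal F|\le\varepsilon$. Otherwise, every such policy has $u_2\le\Gamma(\varepsilon)$, and for $\kappa>0$ some policy has*
$$|\mathcal F|\le\varepsilon+\eta(G_1+G_2),\qquad u_2\ge\Gamma(\varepsilon)-\eta G_2 .$$

**Corollary 5.5.** *Let $\theta\sim\mathcal N(0,\mathbf I)$, $A_1=\mathbf I$ and $A_2=\alpha\mathbf I$ with $\alpha>1$. Group 2 observes a fraction $p\in(0,1)$ of the coordinates and group 1 observes the rest, each with a small precision $\tau>0$. Subject to exact Neutrality, every noise policy has*
$$\frac{u_2}{\bar u_2}\le\frac{\alpha\tau}{\alpha-1}.$$
*Over all Neutral policies, as $d\to\infty$,*
$$\sup\frac{u_2}{\bar u_2}=\min\Big\{1,\frac{2\alpha p}{\alpha-1}\Big\}+O_{\alpha,p}(\tau)+o(1).$$

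Take $\alpha=2$ and $p=1/4$, so that group 2 pays twice as much and has information on a third as many features. Neutrality through noise leaves it at most a $2\tau$ share of its full-information utility. The optimal Neutral policy leaves it almost all of that utility.

**Are the hypotheses needed?** Neither the scale $\sqrt d$ nor the block structure of the costs can be dropped.

**Lemma 5.6.**

1. *Let $\Sigma=J_1=\mathbf I$ and $J_2=\mathbf I+\Pi$, where $\Pi$ is an orthogonal projection of rank $k=o(\sqrt d)$. Every policy has $\operatorname{Tr}(E_1-E_2)=o(d)$.*
2. *There is an instance with diagonal $\Sigma,J_1,J_2,A_2$ and with $A_1\prec A_2$ in which some policy is not matched by $(u_1(B_1),u_2(B_2))$ for any target of nonnegative margin.*

In part 1, $\kappa=\frac k2\log\frac32$ and $\mathcal R$ contains $(\underline u_1,\bar u_2)$. For scalar costs, approaching this pair would require $\operatorname{Tr}(E_1-E_2)\approx d/2$.

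## 6 Fairness beyond Gaussian Priors and Linear Rules

Now let the rule have $n$ independent components $\theta_i$ with arbitrary priors. Group $g$ observes each $\theta_i$ through an independent channel with output $Y_{g,i}$. Each of these variables takes at most $q$ values. An agent chooses actions $x_i$ and earns $\sum_i\pi_{g,i}(x_i,\theta_i)$, where score minus cost is an arbitrary function with $|\pi_{g,i}|\le1$.

Assume the components are partitioned into sets $a$ and $b$. For $i\in a$, $Y_{2,i}$ is a garbling of $Y_{1,i}$, and for $i\in b$ the reverse holds. Let
$$\kappa=\sum_{i\in b}\big[I(\theta_i;Y_{2,i})-I(\theta_i;Y_{1,i})\big].$$
Write $\operatorname{val}_{g,i}(T)$ for the optimal expected payoff on component $i$ given $(T,Y_{g,i})$. Let $\mathcal R'$ consist of the pairs
$$v_1=\sum_i\operatorname{val}_{1,i}(U_i),\qquad v_2=\sum_i\operatorname{val}_{2,i}(U_i,V_i).$$
Here $U_i$ is constant and $V_i=\theta_i$ for $i\in b$. For $i\in a$, the pairs $(U_i,V_i)$ are any signals generated from $\theta_i$ such that
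$$\sum_{i\in a}\big[I(V_i;Y_{1,i}\mid U_i)-I(V_i;Y_{2,i}\mid U_i)\big]\le\kappa.\tag{3}$$

**Theorem 6.1.** *Every policy is matched by a pair in $\mathcal R'$. Conversely, if $\kappa>0$, then for each pair in $\mathcal R'$ some policy has $|u_g-v_g|\le c_q\,n\,(n/\kappa^2)^{1/3}$ for both groups, where $c_q$ depends only on $q$.*

The design problem thus reduces to one small problem per component, linked by a single budget. The proof is in Appendix D.

## 7 Conclusion and Limitations

What disclosure can do for fairness depends on what the disadvantaged group alone knows.

- If that group is nowhere better informed, Gaussian signals cannot be improved upon.
- If it has substantial exclusive knowledge, a common message can direct information to it, up to the limit (2).
- Exchanging the groups in Theorem 5.2 shows that a common message can also favor the advantaged group. Identical disclosure is therefore no evidence of equal benefit.

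**Limitations and Future Work.** Parity still lowers group 1's utility relative to full disclosure. Our learner knows the precisions $J_g$, and agents do not share observations across groups. Agents also update exactly, which for a random lattice is computationally demanding. Attaining the frontier with messages that are easy to interpret is an important next step. The full frontier remains open without Assumption 5.1 and when $0<\kappa=O(\sqrt d)$.

## References

- S. Avasarala, S. Wang, J. Ziani. The disparate effects of partial information in Bayesian strategic learning. arXiv:2506.00627, 2025.
- Y. Babichenko, I. Talgam-Cohen, H. Xu, K. Zabarnyi. Multi-channel Bayesian persuasion. arXiv:2111.09789, 2021.
- Y. Bechavod, C. Podimata, Z. S. Wu, J. Ziani. Information discrepancy in strategic learning. *ICML*, 2022.
- L. Cohen, S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian, J. Ziani. Bayesian strategic classification. *NeurIPS*, 2024.
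- E. Ekrem, S. Ulukus. Secure lossy transmission of vector Gaussian sources. *IEEE Trans. Inf. Theory*, 2013.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.
- L. Hu, N. Immorlica, J. W. Vaughan. The disparate effects of strategic manipulation. *FAT\**, 2019.
- M. Jagadeesan, C. Mendler-Dünner, M. Hardt. Alternative microfoundations for strategic classification. *ICML*, 2021.
- E. Kamenica, M. Gentzkow. Bayesian persuasion. *Amer. Econ. Rev.*, 2011.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- C. Ling, L. Luzzi, M. Bloch. Secret key generation from Gaussian sources using lattice hashing. *ISIT*, 2013.
- T. Liu, P. Viswanath. An extremal inequality motivated by multiterminal information-theoretic problems. *IEEE Trans. Inf. Theory*, 2007.
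- U. Maurer. Secret key agreement by public discussion from common information. *IEEE Trans. Inf. Theory*, 1993.
- S. Milli, J. Miller, A. Dragan, M. Hardt. The social cost of strategic classification. *FAT\**, 2019.
- D. Palomar, S. Verdú. Gradient of mutual information in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2006.
- C. Schieler, P. Cuff. Rate-distortion theory for secrecy systems. *IEEE Trans. Inf. Theory*, 2014.
- C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.*, 1945.
- E. C. Song, P. Cuff, H. V. Poor. A rate-distortion based secrecy system with side information at the decoders. arXiv:1410.1002, 2014.
- W. Tamura. Bayesian persuasion with quadratic preferences. Working paper, 2018.
- S. Verdú, D. Guo. A simple proof of the entropy-power inequality. *IEEE Trans. Inf. Theory*, 2006.
- J. Villard, P. Piantanida. Secure lossy source coding with side information at the decoders. arXiv:1009.3891, 2010.

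## A Proofs for the best responses

**Proof of Lemma 3.1.** The agent's objective is strictly concave, with gradient $\mu_g-A_g\Delta x_g$. By the tower property, the expected score gain is $\mathbb E[\theta^\top A_g^{-1}\mu_g]=\mathbb E[\mu_g^\top A_g^{-1}\mu_g]$. The expected cost is half of this. Finally, $\mathbb E[\theta\theta^\top]=\mathbb E[\mu_g\mu_g^\top]+E_g$. ∎

We use two further facts throughout. First, independent observations with precisions $J$ and $J'$ are equivalent to one with precision $J+J'$. In both cases there is a sufficient statistic with law $\mathcal N((J+J')\theta,J+J')$.

Second, if $Y=D^{1/2}X+Z$ with $Z$ standard Gaussian and independent of $(X,T)$, then
$$\mathcal E(X\mid T,Y)\preceq\mathcal E(X\mid T)[D].\tag{4}$$
Indeed, the right side is the error of the best linear estimate of $X-\mathbb E[X\mid T]$ from $Y-D^{1/2}\mathbb E[X\mid T]$.

## B Proofs for Section 4

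**Proof of Theorem 4.1.** Suppose $J_1\succeq J_2$. Since $E_2\preceq\Sigma[J_2]$, there is $0\preceq B\preceq\Sigma$ with $B[J_2]=E_2$. By (4) and (1),
$$E_1\preceq E_2[J_1-J_2]=B[J_1].$$
So the Gaussian policy $B$ matches the given policy.

For the converse, every Gaussian policy has $B[J_1]\preceq B\preceq(1+\|\Sigma\|\|J_2\|)B[J_2]$. Hence there is a constant $c$, depending only on the instance, such that
$$\bar u_1-u_1\le c\,(\bar u_2-u_2).\tag{5}$$
This inequality passes to lotteries, and then to every policy matched by a noise policy.

If $J_1\not\succeq J_2$, choose $v$ with $v^\top\Sigma^{-1}v=1$ and $j_1<j_2$, where $j_g=v^\top J_gv$. The variable $\xi=v^\top\Sigma^{-1}(\theta-\theta_0)$ is standard Gaussian and independent of $\theta-\xi v$. Consider the policy that publishes $\theta-\xi v$ and $|\xi|$, and publishes the sign of $\xi$ only if $|\xi|\le r$.

The mean squared error of a uniform sign observed with precision $s$ is
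$$m(s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sZ),\qquad Z\sim\mathcal N(0,1).$$
Here the observation $y$ has density $e^{-s/2}\cosh(\sqrt sy)$ relative to $\mathcal N(0,1)$, and the posterior variance is $\operatorname{sech}^2(\sqrt sy)$. Therefore
$$E_g=\mathbb E\big[\xi^2m(j_g\xi^2)\mathbf 1_{|\xi|>r}\big]\,vv^\top .$$
For some $c'>0$ we have $c'e^{-s/2}/(1+\sqrt s)\le m(s)\le e^{-s/2}$. Thus $m(j_1\xi^2)/m(j_2\xi^2)\to\infty$ as $|\xi|\to\infty$, and (5) fails for large $r$. ∎

### B.1 Shortlists

Let $\lambda$ be a $\sigma$-finite measure. A *$\lambda$-shortlist* assigns to each point $v$ a random countable multiset $\Xi_v\ni v$ with the following two properties, for all nonnegative measurable $\varphi$.

- **(S1)** There is a probability law on multisets, with expectation $\mathbb E_0$, such that $\int\mathbb E\varphi(\Xi_v,v)\,d\lambda(v)=\mathbb E_0\sum_{v\in\Xi}\varphi(\Xi,v)$.
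- **(S2)** For a constant $c\in[0,1]$, $\mathbb E\sum_{v'\in\Xi_v\setminus v}\varphi(v')=c\int\varphi\,d\lambda$. Here one copy of $v$ is removed.

We use two examples.

*Decoys.* Add $N-1$ independent samples from a law $P$ to $v$, and take $\lambda=NP$. Then (S1) holds with $N$ independent samples, and $c=1-1/N$.

*Cosets.* Take $\Xi_v=v+\Lambda$ and $\lambda=\mathrm{Leb}/\nu$. Tiling $\mathbb R^d$ by fundamental domains gives (S1), with a uniformly random translate of $\Lambda$. Property (S2) with $c=1$ is Siegel's (1945) theorem: $\mathbb E\sum_{z\in\Lambda\setminus0}\varphi(z)=\nu^{-1}\int\varphi$ for $d\ge2$.

The next lemma is a form of the standard packing and soft-covering arguments.

**Lemma B.1.** *Let $V$ have density $w$ with respect to $\lambda$, let $\Xi=\Xi_V$, and let $\delta>0$.*

1. *Some function $\hat V$ of $\Xi$ has $\Pr(\hat V\ne V)\le\Pr(w(V)<1/\delta)+\delta$.*
2. *If $f=f(V)$ is a centered square-integrable vector, then*
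$$\mathbb E\big\|\mathbb E[f\mid\Xi]\big\|\le\sqrt{\delta\,\mathbb E\|f\|^2}+2\,\mathbb E\big[\|f\|\mathbf 1_{w(V)>\delta}\big].$$

*Proof.* The set $\{w\ge1/\delta\}$ has $\lambda$-measure at most $\delta$. By (S2), it contains a point of $\Xi\setminus V$ with probability at most $\delta$. Output the point of $\Xi$ in this set whenever it is unique. This proves part 1.

For part 2, let $f_0=f\mathbf 1_{w\le\delta}$ and $Q=\sum_{v\in\Xi}w(v)f_0(v)$. By (S1) and (S2),
$$\mathbb E_0\|Q\|^2=\int w^2\|f_0\|^2d\lambda+c\,\|\mathbb Ef_0\|^2\le\delta\,\mathbb E\|f\|^2+\|\mathbb Ef_0\|^2 .$$
For any function $e(\Xi)$ with $\|e\|\le1$, (S1) gives $\mathbb E\langle e,f_0\rangle=\mathbb E_0\langle e,Q\rangle$. Hence
$$\mathbb E\langle e,f\rangle\le\sqrt{\delta\,\mathbb E\|f\|^2}+\|\mathbb Ef_0\|+\mathbb E\|f-f_0\|.$$
As $f$ is centered, $\|\mathbb Ef_0\|\le\mathbb E\|f-f_0\|$. Take $e$ to be the direction of $\mathbb E[f\mid\Xi]$. ∎

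### B.2 The lattice policy

**Proof of Theorem 4.2.** Given $(U,V)$, the coset $\Xi$ is independent of $(\theta,Y_g)$. We may therefore apply Lemma B.1 conditionally on $(U,Y_g)$.

We have $I(V;Y_g\mid U)=r_g$, so the conditional law of $V$ is Gaussian with entropy $\frac d2\log(2\pi e)-r_g$. Its density $w_g$ with respect to $\mathrm{Leb}/\nu$ thus satisfies
$$\log w_g(V)=r_g-\tfrac12(r_1+r_2)-\tfrac12(\chi_g-d),$$
where $\chi_g$ is chi-squared with $d$ degrees of freedom. The events $\chi_g-d\ge2\sqrt{dt}+2t$ and $d-\chi_g\ge2\sqrt{dt}$ each have probability at most $e^{-t}$ (Laurent and Massart, 2000). Since $M/2\ge\sqrt{dt}+2t$,
$$\Pr(w_2(V)<e^{t})\le e^{-t},\qquad\Pr(w_1(V)>e^{-2t})\le e^{-t}.$$

Define
$$f_g=A_g^{-1/2}\big(\mathbb E[\theta\mid U,V,Y_g]-\mathbb E[\theta\mid U,Y_g]\big),\qquad m_g=\mathbb E[f_g\mid U,\Xi,Y_g].$$
The vector $f_g$ is Gaussian and is centered given $(U,Y_g)$. With $s_g^2=\mathbb E\|f_g\|^2\le2G_g$, we have $\mathbb E\|f_g\|^4\le3s_g^4$. Lemma 3.1 and the orthogonality of martingale increments give
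$$u_1-u_1(B_1)=\tfrac12\mathbb E\|m_1\|^2,\qquad u_2(B_2)-u_2=\tfrac12\mathbb E\|f_2-m_2\|^2.$$

*Group 1.* Lemma B.1(2) with $\delta=e^{-2t}$ and Hölder's inequality give
$$\mathbb E\|m_1\|\le e^{-t}s_1+2\cdot3^{1/4}e^{-3t/4}s_1\le4e^{-3t/4}s_1 .$$
Therefore $\mathbb E\|m_1\|^2\le(\mathbb E\|m_1\|)^{2/3}(\mathbb E\|m_1\|^4)^{1/3}\le4e^{-t/2}s_1^2$.

*Group 2.* Lemma B.1(1) with $\delta=e^{-t}$ recovers $V$ except with probability $2e^{-t}$. Let $V'$ be a conditionally independent copy of $V$ given $(U,\Xi,Y_2)$, and let $f_2'$ be the corresponding copy of $f_2$. Then $\Pr(V\ne V')\le4e^{-t}$. By Cauchy–Schwarz,
$$\mathbb E\|f_2-m_2\|^2=\tfrac12\mathbb E\|f_2-f_2'\|^2\le\tfrac12\cdot4\sqrt3\,s_2^2\cdot2e^{-t/2}\le7e^{-t/2}s_2^2 .\qquad∎$$

**Proof of Theorem 4.4.** Part 1 is Theorem 4.2 for the target $(\Sigma,0)$.

For part 2, apply Lemma 5.3, proved independently below, with $X=\theta$, $T=S$, $W=Y_2$ and $Y=Y_1$. Data processing gives $I(Y_2;Y_1\mid S)\le I(Y_2;Y_1,S)\le L_2$. Hence
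$$\ell(K_1,J_1)\le L_2+\ell(K_2,J_1)\le L_2+\tfrac12\operatorname{Tr}(J_1E_2).$$
Next, $2\ell(K,J_1)=-\log\det(\mathbf I-J_1^{1/2}K[J_1]J_1^{1/2})$ is a convex function of $K[J_1]$. Its gradient at $K[J_1]=C_1$ is $J_1+J_1\Sigma J_1$. Since $K_1[J_1]\succeq E_1$,
$$\ell(K_1,J_1)\ge L_1-\tfrac12\operatorname{Tr}\big((J_1+J_1\Sigma J_1)(C_1-E_1)\big).$$
Combine these two bounds. By Lemma 3.1, $\operatorname{Tr}(C_1-E_1)\le2\|A_1\|(u_1-\underline u_1)$ and $\operatorname{Tr}E_2\le2\|A_2\|(\bar u_2-u_2)$, which gives the claim. ∎

## C Proofs for Section 5

### C.1 The extremal inequality

We interpolate toward an optimal Gaussian pair, following the general method of Liu and Viswanath (2007). The last comparison in Step 3 is an idea of Verdú and Guo (2006).

We use two standard identities for the Fisher information matrix $\mathcal J$ and the differential entropy $h$ (see Palomar and Verdú, 2006). If $X$ is square-integrable and $Z$ is an independent standard Gaussian, then $Y=X+Z$ has $\mathcal J(Y)=\mathbf I-\mathcal E(X\mid Y)$. If $Y'$ is an independent Gaussian with covariance $N$, de Bruijn's identity states that
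$$\frac{d}{dr}h(Y+\sqrt rY')=\tfrac12\operatorname{Tr}\big(N\,\mathcal J(Y+\sqrt rY')\big).$$
These Fisher matrices are bounded by $\mathbf I$, so both identities may be applied conditionally and averaged.

**Proof of Lemma 5.3.** First assume $D=\mathbf I$. Put
$$P_1=\mathcal E(X\mid T),\qquad P_2=\mathcal E(X\mid T,W),\qquad Q=\mathcal E(X\mid T,Y).$$

*Step 1: choosing the matrices.* Let $\mathcal H$ be the set of symmetric pairs $(H_1,H_2)$ with
$$H_1\preceq H_2\preceq\mathbf I,\qquad H_i\succeq(\mathbf I+P_i)^{-1}\ \ (i=1,2),\qquad H_1\preceq\mathbf I-Q.$$
This set is compact and convex. Since $K[\mathbf I]=\mathbf I-(\mathbf I+K)^{-1}$, inequality (4) shows that it contains $((\mathbf I+P_1)^{-1},\mathbf I)$.

Let $(H_1,H_2)$ minimize $\log\det H_2-\log\det H_1$ over $\mathcal H$, and set $K_i=H_i^{-1}-\mathbf I$. The constraints say precisely that
$$0\preceq K_2\preceq K_1,\qquad K_i\preceq P_i,\qquad K_1[\mathbf I]\succeq Q.$$
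Only the information inequality remains to be proved. Because $\mathcal H$ is convex, first-order optimality gives
$$\operatorname{Tr}(H_1^{-1}F_1)\le\operatorname{Tr}(H_2^{-1}F_2)\qquad\text{for all }(F_1,F_2)\in\mathcal H.\tag{6}$$

*Step 2: interpolation.* Take $W^*\sim\mathcal N(0,K_1-K_2)$, $R^*\sim\mathcal N(0,K_2)$ and $Z^*\sim\mathcal N(0,\mathbf I)$, independent of each other and of everything else. Let $X^*=W^*+R^*$ and $Y^*=X^*+Z^*$. For $s\in[0,1]$, define
$$X_s=\sqrt{1-s}\,X+\sqrt s\,X^*,\qquad Y_s=\sqrt{1-s}\,Y+\sqrt s\,Y^*.$$
Write $T_1=T$ and $T_2=(T,W,W^*)$. Then $Y_s-X_s$ is standard Gaussian and independent of $(X_s,T_2)$. Put
$$\Phi(s)=h(Y_s\mid T_1)-h(Y_s\mid T_2).$$
Its endpoint values are $\Phi(0)=I(W;Y\mid T)$ and $\Phi(1)=\ell(K_1,\mathbf I)-\ell(K_2,\mathbf I)$.

Given $T_i$, the vector $Y^*$ is Gaussian with covariance $H_i^{-1}$ and is independent of $Y$. Apply de Bruijn's identity with $r=s/(1-s)$ and rescale. For $s<1$ this yields
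$$\Phi'(s)=\frac{\operatorname{Tr}(H_1^{-1}F_1)-\operatorname{Tr}(H_2^{-1}F_2)}{2(1-s)},\qquad F_i=\mathbf I-\mathcal E(X_s\mid T_i,Y_s).$$
The function $\Phi$ is also continuous at $1$. Indeed, $h(Y_s\mid T_i)$ lies between $h(\sqrt sY^*\mid T_i)$ and $\frac12\log\det(2\pi e\,\mathcal E(Y_s\mid T_i))$, which have the same limit.

*Step 3: the pair $(F_1,F_2)$ lies in $\mathcal H$.* We check the three constraints.

- Further conditioning reduces error, so $F_1\preceq F_2\preceq\mathbf I$.
- We have $\mathcal E(X_s\mid T_i)=(1-s)P_i+sK_i\preceq P_i$. By (4), $F_i\succeq(\mathbf I+P_i)^{-1}$.
- Since $Y_s$ is a function of $(Y,Y^*)$,
$$\mathbf I-F_1\succeq\mathcal E(X_s\mid T,Y,Y^*)=(1-s)Q+sK_1[\mathbf I]\succeq Q.$$

Now (6) gives $\Phi'\le0$. Hence $\Phi(1)\le\Phi(0)$, as required.

*Step 4: general $D$.* For $D\succ0$, apply the result to $D^{1/2}X$ and conjugate by $D^{-1/2}$.

For singular $D$, apply it to $D+\delta\mathbf I$. This amounts to adding an observation $Y'=\sqrt\delta X+Z'$, and
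$$I(Y';X,T,W,Y)\le\tfrac\delta2\,\mathbb E\|X\|^2 .$$
As $\delta\to0$, it follows that $I(W;Y,Y'\mid T)\to I(W;Y\mid T)$. Pinsker's inequality and truncation of $X$ in $L^2$ also give $\mathcal E(X\mid T,Y,Y')\to\mathcal E(X\mid T,Y)$. The matrices $K_i$ are bounded by $\mathcal E(X\mid T)$, and any subsequential limit satisfies the claim. ∎

### C.2 The frontier

**Proof of Theorem 5.2.** *Part 1.* Consider three observations with independent noises:

- $Y_0$ observes $\theta$ with precision $J_2^a\oplus J_1^b$;
- $Y$ observes $\theta^a$ with precision $D$;
- $W$ observes $\theta^b$ with precision $J_2^b-J_1^b$.

Then $Y_1$ is equivalent to $(Y_0,Y)$, and $Y_2$ is equivalent to $(Y_0,W)$. Let $T=(S,Y_0)$. Data processing and (1) give
$$I(W;Y\mid T)\le I(W;Y,S\mid Y_0)\le I(W;\theta\mid Y_0)=\kappa .$$
Apply Lemma 5.3 with $X=\theta^a$. Since $\mathcal E(\theta^a\mid T)\preceq\mathcal E(\theta^a\mid Y_0)=C_2^a$, the resulting matrices satisfy (2). The diagonal blocks of the error matrices obey
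$$E_1^{aa}\preceq K_1[D],\qquad E_1^{bb}\preceq C_1^b,\qquad E_2^{aa}\succeq K_2,\qquad E_2^{bb}\succeq0.$$
The costs are block diagonal, so Lemma 3.1 gives $u_1\ge v_1$ and $u_2\le v_2$.

*Part 2.* Both $u_g$ and $v_g$ lie in $[\underline u_g,\bar u_g]$, so we may assume $\rho:=(2\sqrt{dt}+4t)/\kappa<1$. Replace $K_2$ by $(1-\rho)K_2+\rho K_1$. This lowers $v_2$ by at most $\rho G_2$. By concavity of $\ell(\cdot,D)$, we now have
$$\ell(K_1,D)-\ell(K_2,D)\le(1-\rho)\kappa.$$
Choose $0\preceq B_2^a\preceq B_1^a\preceq\Sigma^a$ with $B_g^a[J_2^a]=K_g$. Set $B_1=B_1^a\oplus\Sigma^b$ and $B_2=B_2^a\oplus0$. By (1), the utilities $u_g(B_g)$ equal the modified $v_g$, and the margin is
$$M=\kappa-\ell(K_1,D)+\ell(K_2,D)\ge\rho\kappa=2\sqrt{dt}+4t.$$
Theorem 4.2 completes the proof. ∎

**Proof of Corollary 5.4.** A pair matching a policy with $\mathcal F\le\varepsilon$ is feasible for the program and has $v_2\ge u_2$. This proves the first two claims.

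For the last, apply Theorem 5.2(2) to an optimal pair. If the resulting policy has $\mathcal F<0$, mix it with full disclosure, which has $\mathcal F\ge0$. A suitable mixture has $\mathcal F=0$ and does not lower $u_2$. ∎

**Proof of Corollary 5.5.** A Gaussian policy has $B-\tau\mathbf I\preceq B[J_g]\preceq B$. Hence $\alpha u_2\le u_1+\tau d/2$, and this inequality passes to lotteries. Setting $u_1=u_2$ and dividing by $\bar u_2=d/(2\alpha)$ gives the first claim.

For the second, we have $D=\tau\mathbf I$, $C_2^a=\mathbf I$, $C_1^b=\mathbf I$ and $\kappa=\frac{pd}2\log(1+\tau)$. Put
$$x=1-p-\operatorname{Tr}K_1/d,\qquad y=1-\operatorname{Tr}K_2/d.$$
Then $v_2/\bar u_2=y$ and $v_1/\bar u_2=\alpha x+O(\tau)$. The logarithmic term in (2) equals $\frac\tau2(1+O(\tau))\operatorname{Tr}(K_1-K_2)$. The budget and the condition $v_1\le v_2$ therefore read
$$y-2p\le x+O(\tau),\qquad x\le y/\alpha+O(\tau).$$
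They force $y\le y^*+O(\tau)$, where $y^*=\min\{1,2\alpha p/(\alpha-1)\}>p$.

Conversely, take $y$ below $y^*$ by a sufficiently large multiple of $\tau$. Some $x\in[0,y-p]$ then satisfies both constraints with slack independent of $d$, and scalar matrices $0\preceq K_2\preceq K_1\preceq\mathbf I$ realize $(x,y)$. For large $d$, Theorem 5.2(2) gives a policy with $\mathcal F<0$ and $u_2/\bar u_2\ge y-o(1)$. Mixing with full disclosure gives exact Neutrality. ∎

### C.3 Necessity of the hypotheses

**Proof of Lemma 5.6(1).** Let $Y^s=\theta+Z/\sqrt s$ and $W=\Pi\theta+Z'$. Define
$$e_1(s)=\operatorname{Tr}\mathcal E(\theta\mid S,Y^s),\qquad e_2(s)=\operatorname{Tr}\mathcal E(\theta\mid S,W,Y^s),$$
so that $e_g(1)=\operatorname{Tr}E_g$. The derivative of mutual information in $s$ is half the mean squared error (Guo et al., 2005). Thus
$$\int_0^1(e_1-e_2)\,ds=2I(W;Y^1\mid S)\le2I(W;\theta)\le k .$$
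Choose $\delta$ with $k/d\ll\delta\ll d^{-1/2}$. The integrand is nonnegative, so some $s\in[1-\delta,1]$ has
$$e_1(1)\le e_1(s)\le e_2(s)+k/\delta.$$

The noises in $Y^s$ and $Y^1$ are at total variation distance $O(\delta\sqrt d)=o(1)$. Take group 2's optimal estimator for $Y^1$, project it onto the ball of radius $2\sqrt d$ about $\theta_0$, and apply it to $Y^s$. The projection costs $o(d)$, since $\theta$ leaves this ball with exponentially small probability. The change of noise costs $O(d\cdot\delta\sqrt d)=o(d)$. Hence $e_2(s)\le e_2(1)+o(d)$, which proves the claim. ∎

**Proof of Lemma 5.6(2).** Let $\theta$ consist of $n$ independent standard Gaussian pairs $(a,b)$. Group 1 observes each $a$ with precision $1$, and group 2 observes each $b$ with precision $1-\delta$. On each pair, let $A_1^{-1}=zz^\top+\mathbf I/n$ with $z=(2,1)^\top$, and let $A_2=2n\mathbf I$.

*The policy.* Put
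$$\psi(a)=\cos a-e^{-1/2},\qquad f=\psi(a)-e^{1/2}\psi'(a)\sin b.$$
For each pair, publish a sign $U$ with $\Pr(U=\pm1\mid a,b)=(1\pm f/4)/2$. We have $\mathbb E[f\mid b]=0$, while $\mathbb E[f\mid Y_1]$ is not identically zero. So $I(U;Y_2)=0<I(U;Y_1)$.

Since $\operatorname{Var}(a\mid Y_1)=\frac12$ and $\mathbb E[b\sin b]=e^{-1/2}$, Gaussian integration by parts gives $\operatorname{Cov}(f,2a+b\mid Y_1)=0$. Thus $U$ does not move group 1's estimate of $2a+b$.

Fix $\delta>0$ so small that, for each pair,
$$I(a,b;Y_2\mid U)-I(a,b;Y_1\mid U)=\tfrac12\log(1-\delta/2)+I(U;Y_1)>0.$$
Also publish $\theta$ among decoys drawn from its law given the signs. Choose the list size $N$ so that $n^{-1}\log N$ tends to the midpoint of these two informations. By the law of large numbers, the densities in Lemma B.1 satisfy $w_1\to0$ and $w_2\to\infty$ in probability. The two estimates in the proof of Theorem 4.2, now with fourth moments $O(n^2)$, give
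$$u_1-\underline u_1=o(n),\qquad\operatorname{Tr}E_2=o(n).$$

*Matching targets have negative margin.* Suppose that $(u_1(B_1),u_2(B_2))$ matches this policy. Then $\operatorname{Tr}B_2=o(n)$. Let $Q=\mathbf I-B_1$ and $P_\pm=(\mathbf I_n,\pm\mathbf I_n)^\top$.

Using the linear estimator that is optimal for prior covariance $\mathbf I$ shows that $B_1[J_1]\preceq C_1-C_1QC_1$. On each pair, $C_1z=(1,1)^\top$. It follows that $\operatorname{Tr}(P_+^\top QP_+)=o(n)$. Also $\operatorname{Tr}(P_-^\top QP_-)\le2n$, so $\operatorname{Tr}Q\le n+o(n)$.

The matrix $Q^{aa}-Q^{bb}$ is the symmetric part of $P_+^\top QP_-$. By Cauchy–Schwarz its trace norm is $o(n)$. Consequently $\operatorname{Tr}B_1^{aa}\ge n/2-o(n)$, and
$$M=\tfrac12\log\frac{\det(\mathbf I+(1-\delta)B_1^{aa})}{\det(\mathbf I+B_1^{aa})}+o(n)\le-\frac{\delta n}8+o(n).$$
This is negative for large $n$. ∎

## D Proofs for Section 6

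**Proof of Theorem 6.1.** *Converse.* Utilities depend only on each group's own channels. We may therefore couple the observations so that, on each component, the weaker one is generated from the stronger one. Given a policy, define for $i\in a$
$$U_i=\big(S,\ Y_{1,b},\ (Y_{2,j})_{j\in a\setminus i},\ (Y_{1,j})_{j\in a,\,j<i}\big),\qquad V_i=Y_{2,b}.$$
Given $\theta_i$, these are independent of $(Y_{1,i},Y_{2,i})$, so they are admissible signals.

Group 1 can simulate $Y_{2,a}$, so it earns at least $\operatorname{val}_{1,i}(U_i)$ on component $i$. The triple $(U_i,V_i,Y_{2,i})$ contains $(S,Y_2)$, so group 2 earns at most $\operatorname{val}_{2,i}(U_i,V_i)$. The corresponding bounds for $i\in b$ are immediate.

By the garbling relation, the $i$th term of (3) is $I(V_i;Y_{1,i}\mid U_i,Y_{2,i})$. By the chain rule, these terms sum to
$$I(Y_{2,b};Y_{1,a}\mid S,Y_{1,b},Y_{2,a})\le I(Y_{2,b};\theta\mid Y_{1,b})=\kappa .$$

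*Achievability.* We may assume $\rho:=(n/\kappa^2)^{1/3}<1$. Generate the pairs $(U_i,V_i)$ independently across components. For each $i\in a$, erase $V_i$ with probability $\rho$ and record the erasure in $U_i$. This preserves $v_1$ and lowers $v_2$ by at most $2\rho n$. With $r_g=I(V;Y_g\mid U)$, condition (3) now gives $M:=r_2-r_1\ge\rho\kappa$.

Publish $U$, and publish $V$ among decoys drawn from its law given $U$. Use the list size $N=\lceil e^{(r_1+r_2)/2}\rceil$. Conditionally on $(U,Y_g)$, the density in Lemma B.1 satisfies
$$\log\big(Nw_g(V)\big)=\sum_i\log\frac{p(Y_{g,i}\mid U_i,V_i)}{p(Y_{g,i}\mid U_i)}.$$
The summands are independent, and their sum has mean $r_g$. Since $x\log^2x\le1$ on $[0,1]$, each summand has second moment at most $4q$. By Chebyshev's inequality, each of the bounds
$$w_1(V)\le e^{-M/4},\qquad w_2(V)\ge e^{M/4-1}$$
fails with probability at most $\beta=64qn/M^2$.

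By Lemma B.1(1), group 2 recovers $V$ except with probability $\beta+e^{1-M/4}$. It loses at most $2n$ times this amount.

For group 1, apply Lemma B.1(2) to the difference between the posterior probability vectors of $\theta_i$ given $(U,V,Y_1)$ and given $(U,Y_1)$. The list moves this posterior by at most $2e^{-M/8}+4\beta$ in expectation. The optimal payoff on each component is $\sqrt q$-Lipschitz in the posterior.

Since $e^{-M/8}=O(M^{-2})$, both groups satisfy
$$|u_g-v_g|=O_q\Big(n\rho+\frac{n^2}{(\rho\kappa)^2}\Big)=O_q(n\rho).\qquad∎$$
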